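\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}

\title{\LARGE\bf A Counting Proof of the Finite-Sample Bound for\\
Elimination in Active Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential test can discard implausible hypotheses and direct its
remaining measurements at the others. Lin, Nguyen, Xu, and Ruchkin
bounded the expected stopping time of a Track-and-Stop algorithm of this
kind by analyzing each possible order of elimination. This paper gives a
short, self-contained proof of their theorem. We count the rounds in
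which each hypothesis has the largest likelihood, obtain one inequality
valid on every sample path, and take its expectation using Doob's
inequality. The argument reduces the remainder from order
$\sqrt{\log(1/\delta)\log\log(1/\delta)}$ to order
$\sqrt{\log(1/\delta)}$, where $\delta$ is the error tolerance. It has
explicit constants, requires only finite variances, covers every
aggressiveness level, and does not use forced exploration.
\end{abstract}

\section{INTRODUCTION}

In active hypothesis testing, a controller chooses measurements one at a
time until it can name the true state of a system with error probability
at most $\delta$. Fault diagnosis and anomaly detection are typical uses.
There $\delta$ is fixed by design, and one wants to know how many
measurements will be needed at that value.

The subject begins with Chernoff~\cite{chernoff}, whose test samples
according to a max-min allocation for the currently most likely
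hypothesis. Naghshvar and Javidi~\cite{nj} studied the Bayesian problem
with many hypotheses. Nitinawarat et al.~\cite{nav} added exploration
steps in order to allow actions that fail to separate some pairs of
hypotheses. Mukherjee et al.~\cite{mtn} gave non-asymptotic bounds for
Chernoff's rule, up to constant factors.

In the bandit literature, Garivier and Kaufmann~\cite{gk} introduced
\emph{Track-and-Stop} (TaS), which follows the max-min allocation
deterministically. Degenne et al.~\cite{dkm} and Poiani et
al.~\cite{pbc} obtained finite-sample guarantees for TaS and related
methods by showing that suitable concentration events force stopping.
Tirinzoni and Degenne~\cite{td} showed that such guarantees are preserved
when alternatives are eliminated during the run. Their sampling rule
resets its active sets in case the truth has been discarded. Vershinin et
al.~\cite{vcg} studied pruning for finitely many hypotheses.

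The closest work is that of Lin et al.~\cite{lin}, who analyze TaS with
permanent elimination. Write $L=\log(1/\delta)$ and let $D_0$ be the
oracle information rate. Their main theorem bounds the expected stopping
time by $L/D_0$ plus a remainder of order $\sqrt{L\log L}$. The proof
fixes an elimination order, shows that the most likely hypothesis
stabilizes, and bounds the successive elimination times recursively on
concentration events. It then sums over orders and treats erroneous runs
by a separate argument.

We replace these steps by a single count, which applies to correct and
erroneous runs alike. The contributions are the following.
\begin{itemize}
\item \textbf{A pathwise bound.} The running time is at most $L/D_0$ plus
a constant, a logarithm, and a multiple of one random variable, the
largest shortfall of observed evidence below planned evidence.
\item \textbf{A short proof of the full theorem.} A second-moment
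estimate of the shortfall gives Theorem~1 and Corollary~1 of~\cite{lin}.
Doob's and Ville's inequalities are the only results we quote.
\item \textbf{A sharper conclusion.} The remainder is of order $\sqrt L$,
and neither sub-Gaussian tails nor forced exploration is needed.
\end{itemize}

Several ingredients are known. That removing opponents cannot lower the
oracle rate is used in~\cite{td,lin}. In~\cite{lin} it is already applied
without reference to an elimination order, in the treatment of erroneous
runs. That the truth is an alternative to any wrong answer is used
in~\cite{dkm,pbc}. The tracking estimate follows~\cite{gk,dsk}, and
bounding a sample size through a stopped sum goes back to
Wald~\cite{wald}. What we add is the count in
Proposition~\ref{prop:path}, including its treatment of a wrong candidate
that has eliminated the truth.

\section{PRELIMINARIES}

\subsection{Sensing Model and Objective}

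Let $\mathcal H$ be a set of $K\ge2$ hypotheses and $\mathcal A$ a set of
$m$ actions. Under hypothesis $h$, action $a$ produces an observation
with law $P_h^a$ and density $p_a(\cdot\mid h)$. The action $A_t$ is
determined by the history $\mathcal F_{t-1}$. Given that history, the
observation $O_t$ has law $P_{h^*}^{A_t}$, where $h^*$ is the true
hypothesis. Throughout, $\Pr$ and $\E$ refer to $h^*$, and $N_a(t)$
counts the uses of $a$ in rounds $1,\dots,t$. A policy stops at a time
$\tau$ and names a hypothesis. It is \emph{$\delta$-PAC} if it errs with
probability at most $\delta$ whichever hypothesis is true.

Put $d_a(h,g):=\mathrm{KL}(P_h^a\|P_g^a)$ and
\[
Z_t(h,g):=\sum_{s=1}^t\log\frac{p_{A_s}(O_s\mid h)}{p_{A_s}(O_s\mid g)}.
\]
The centered increments of $Z_t(h^*,g)$ are
\[
\xi_t(g):=\log\frac{p_{A_t}(O_t\mid h^*)}{p_{A_t}(O_t\mid g)}
-d_{A_t}(h^*,g).
\]

\begin{assumption}[Identifiability]\label{as:id}
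Any two distinct hypotheses $h,g$ have $d_a(h,g)>0$ for some action $a$.
\end{assumption}

\begin{assumption}[Finite variance]\label{as:var}
All $d_a(h^*,g)$ are finite, and there is a constant $v$ with
$\E[\xi_t(g)^2\mid\mathcal F_{t-1}]\le v$ for all $t$ and $g$.
\end{assumption}

Assumption~\ref{as:id} is the same as in~\cite{lin}.
Assumption~\ref{as:var} follows from the sub-Gaussian condition imposed
in~\cite[Lemma~4]{lin}. It makes all $Z_t(h,g)$ finite almost surely, and
we discard the exceptional null set.

\subsection{Oracle Allocations}

For a probability vector $w$ on $\mathcal A$, write
$d_w(h,g):=\sum_a w_a d_a(h,g)$. For $i\in\mathcal H$ and nonempty
$S\subseteq\mathcal H\setminus\{i\}$, let
\[
D^*(i;S):=\max_w\min_{g\in S}d_w(i,g),
\]
and let $w^*(i;S)$ be a maximizer, chosen once for each pair $(i,S)$. The
rate in the leading term is $D_0:=D^*(h^*;\mathcal H\setminus\{h^*\})$.

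\section{The Elimination Algorithm}\label{sec:alg}

We recall Algorithm~1 of~\cite{lin}, first its elimination rule and then
its sampling rule.

\subsection{Elimination and Stopping}

Fix $\delta\in(0,1)$, an aggressiveness $\alpha\in(0,1]$, and constants
$b,c>0$. The threshold in round $t\ge1$ is
\[
\beta(t):=\ell+b\log t,\qquad \ell:=\alpha L+c.
\]
The \emph{champion} $\hat h(t)$ is a hypothesis of largest likelihood, so
$Z_t(\hat h(t),g)\ge0$ for all $g$. The initial champion $\hat h(0)$ is
arbitrary.

\begin{definition}[Active opponents]
Each candidate $i$ starts with $G_0(i):=\mathcal H\setminus\{i\}$. In
round $t\ge1$ the champion $i=\hat h(t)$ updates its set to
\[
G_t(i):=\{g\in G_{t-1}(i): Z_t(i,g)<\beta(t)\},
\]
and the other sets are unchanged.
\end{definition}

The algorithm stops at the first time $\tau$ at which the champion's set
is empty, and it returns $\hat h(\tau)$. In particular, every $G_t(i)$ is
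nonempty for $t<\tau$.

\subsection{Sampling by C-Tracking}

For $0\le t<\tau$, the target allocation is
$u(t):=w^*(\hat h(t);G_t(\hat h(t)))$, and
\[
A_{t+1}\in\arg\max_a\bigl(W_a(t)-N_a(t)\bigr).
\]
Two versions of the cumulative target $W$ are relevant, and our proof
covers both.
\begin{itemize}
\item \emph{Plain tracking}, the formula displayed in~\cite{lin}, uses
$W(t):=\sum_{s=1}^t u(s)$.
\item \emph{Tracking with forced exploration}, the rule
of~\cite[Lemma~7]{gk} invoked in the proofs of~\cite{lin}, uses
$W(t):=\sum_{s=0}^t\tilde u(s)$. Here $\tilde u(s)$ is nearest to $u(s)$,
in the maximum norm, among probability vectors whose entries are all at
least $\varepsilon_s:=1/(2\sqrt{m^2+s})$.
\end{itemize}
We use only one property of the rule, proved in Lemma~\ref{lem:track}:
\begin{equation}\label{eq:track}
\sum_{s=0}^{t-1}u_a(s)-N_a(t)\le2m\sqrt t,\qquad 0\le t<\tau .
\end{equation}

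\section{Finite-Sample Analysis by Counting}

We state the two steps of the argument and then the main result. The
appendix contains the proofs. Assumptions~\ref{as:id} and~\ref{as:var}
are in force throughout.

\subsection{A pathwise bound on the running time}

Each round has exactly one champion, so it suffices to bound how often
each candidate $i$ is champion. While $i$ is champion, the target
separates $i$ from each of its active opponents $g$. An action that
separates $i$ from $g$ also separates $h^*$ from at least one of the two.
This motivates the following rates.

\begin{definition}[Candidate rates]
For $i\in\mathcal H$, let
\[
\kappa_i:=\min_{S}\ \min_{g\in S}
\bigl[d_{w^*(i;S)}(h^*,i)+d_{w^*(i;S)}(h^*,g)\bigr],
\]
where $S$ ranges over the nonempty subsets of $\mathcal H\setminus\{i\}$.
\end{definition}

Lemma~\ref{lem:rates} shows that every $\kappa_i$ is positive and that
$\kappa_{h^*}=D_0$. We write $\Lambda:=\sum_i1/\kappa_i$.

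\begin{definition}[Planned evidence and shortfall]
For integers $0\le t<T\le\tau$, let
\begin{align*}
I_t(g)&:=\sum_{s=0}^{t-1}d_{u(s)}(h^*,g),\\
R_T&:=\max_{0\le t<T}\ \max_{g\in\mathcal H}
\bigl(I_t(g)-Z_t(h^*,g)\bigr).
\end{align*}
\end{definition}

Both are nonnegative, since $I_t(h^*)=Z_t(h^*,h^*)=0$.

\begin{proposition}[Counting inequality]\label{prop:path}
On every sample path, for every integer $T$ with $1\le T\le\tau$,
\[
T\le K+\frac{\ell}{D_0}+\Lambda\,(b\log T+3R_T).
\]
\end{proposition}

The proof looks at the last round in which $i$ is champion and at one
opponent that survives it. Only $i=h^*$ contributes the term $\ell$. A
wrong candidate either still has $h^*$ as an opponent, in which case the
threshold plays no role, or has eliminated $h^*$, in which case
$\ell\le R_T$.

\subsection{From the pathwise bound to an expectation bound}

The shortfall consists of a tracking error and a martingale, each of
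order $\sqrt T$. Put $\bar d:=\max_g\sum_a d_a(h^*,g)$.

\begin{proposition}[Expected shortfall]\label{prop:short}
For every integer $n\ge1$, the time $T=\min(\tau,n)$ satisfies
\[
\E[R_T]\le2\bigl(m\bar d+\sqrt{Kv}\bigr)\sqrt{\E[T]}.
\]
\end{proposition}

\subsection{Main result}

The two propositions give a quadratic inequality for $\sqrt{\E[T]}$.
Solving it yields the bound.

\begin{theorem}[Finite-sample upper bound]\label{thm:main}
For all $\delta\in(0,1)$ and $\alpha\in(0,1]$, the algorithm of
Section~\ref{sec:alg} satisfies
\[
\E[\tau]\le B+C\sqrt B+C^2,
\]
where
\[
B:=\frac{\alpha L+c}{D_0}+K,\qquad
C:=\Lambda\bigl(b+6m\bar d+6\sqrt{Kv}\bigr).
\]
\end{theorem}

The constant $C$ depends on neither $\delta$ nor $\alpha$. Its three
terms account for the growth of the threshold, the tracking error, and
the observation noise.

The bound in~\cite{lin} is expressed through \emph{chain events}
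$\mathcal E_\sigma$. These form a finite partition of
$\{\hat h(\tau)=h^*\}$ according to the order in which $h^*$ eliminates
its opponents~\cite[Definitions~4--5, Remark~3]{lin}.
Theorem~\ref{thm:main} implies that bound for any positive chain
coefficients, and hence for the ones constructed there.

\begin{corollary}[Theorem~1 and Corollary~1 of~\cite{lin}]\label{cor:lin}
Let $C_{1,\sigma}>0$ and $C_{2,\sigma}\ge0$ be arbitrary constants. There
is a finite constant $C_3$ such that, for all $\delta\in(0,1)$ and
$\alpha\in(0,1]$,
\begin{align*}
\E[\tau]\le{}&\frac{\alpha L}{D_0}+\frac b{D_0}\log(1+L)+C_3\\
&+\sum_\sigma\Pr(\mathcal E_\sigma)\,C_{1,\sigma}\sqrt{L\log(1+L)}\\
&+\sum_\sigma\Pr(\mathcal E_\sigma)\,C_{2,\sigma}\log^2(1+L).
\end{align*}
Moreover, $\Pr(\hat h(\tau)\ne h^*)\le(K-1)e^{-c}\delta^\alpha$, which is
at most $\delta$ when $\alpha=1$ and $c\ge\log(K-1)$.
\end{corollary}

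\begin{remark}[Track-and-Stop without elimination]\label{rem:tas}
The baseline in~\cite{lin} always targets the full opponent set and stops
when the champion reaches the threshold against all opponents at once.
Theorem~\ref{thm:main} holds for it too. In the proof of
Proposition~\ref{prop:path}, take $g=h^*$ if $i\ne h^*$. If $i=h^*$, take
an opponent that prevents stopping in round $\rho$ (any opponent if
$\rho=0$). Thus the coefficient of $\sqrt{L\log(1+L)}$ can be made
arbitrarily small for both algorithms. The improvement of this
coefficient in~\cite[Remark~1]{lin} therefore compares two upper bounds,
and does not separate the algorithms on that scale.
\end{remark}

\section{CONCLUSION}

We proved the finite-sample bound for Track-and-Stop with elimination
from one counting inequality and one second-moment estimate. The proof
gives $\E[\tau]\le\alpha L/D_0+O(1+\sqrt{\alpha L})$, with or without
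forced exploration.

The analysis has limitations. The constant $C$ is not optimized, and it
is large when some $\kappa_i$ is small. We prove no lower bound on the
remainder, although terms of order $\sqrt L$ are known to occur in
multihypothesis tests without control~\cite{dtv}. Finally, by
Remark~\ref{rem:tas}, our bound does not explain the gains from
elimination seen in the simulations of~\cite{lin}. Quantifying them would
also require a sharp lower bound for the baseline.

\section*{APPENDIX}

We use two standard inequalities~\cite{durrett}. \emph{Doob's inequality}
states that a square-integrable martingale satisfies
$\E[\max_{t\le n}X_t^2]\le4\E[X_n^2]$. \emph{Ville's inequality} states
that a nonnegative supermartingale with $X_0=1$ satisfies
$\Pr(\sup_tX_t\ge y)\le1/y$ for $y>0$. The second is needed only for
Corollary~\ref{cor:lin}.

\subsection{Basic ingredients}

\begin{lemma}[Candidate rates]\label{lem:rates}
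Every $\kappa_i$ is positive, and $\kappa_{h^*}=D_0$.
\end{lemma}

\begin{proof}
By Assumption~\ref{as:id}, the uniform allocation shows that
$D^*(i;S)>0$. So for $g\in S$, the vector $w^*(i;S)$ puts positive weight
on an action $a$ with $P_i^a\ne P_g^a$. The law $P_{h^*}^a$ cannot equal
both, so $d_a(h^*,i)+d_a(h^*,g)>0$. Hence $\kappa_i$ is a minimum of
finitely many positive numbers. Also
$\kappa_{h^*}=\min_SD^*(h^*;S)=D_0$, because enlarging $S$ cannot
increase $D^*(h^*;S)$.
\end{proof}

\begin{lemma}[Tracking; cf.~\cite{gk,dsk}]\label{lem:track}
Both versions of the sampling rule satisfy~\eqref{eq:track}.
\end{lemma}

\begin{proof}
The lags $W_a(t)-N_a(t)$ are nonnegative at $t=0$, and their sum is
always $0$ (plain) or $1$ (forced). The chosen action thus has a
nonnegative lag, which drops by at most $1$, and no other lag drops. By
induction all lags are at least $-1$, so each is at most $m$.

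The case $t=0$ of~\eqref{eq:track} is trivial. For $t\ge1$ it now
suffices to show that $\sum_{s<t}u_a(s)-W_a(t)\le m\sqrt t$. For plain
tracking the left side is at most $u_a(0)\le1$. With forced exploration,
the vector $(1-m\varepsilon_s)u(s)+\varepsilon_s\mathbf 1$ is feasible
and lies within $m\varepsilon_s$ of $u(s)$, so $\tilde u(s)$ does too.
The left side is then at most
$m\sum_{s<t}\varepsilon_s\le m\sum_{s=1}^t1/(2\sqrt s)\le m\sqrt t$.
\end{proof}

\subsection{The counting inequality}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
Let $n_i$ be the number of rounds among $0,\dots,T-1$ with champion $i$.
We show that
\begin{equation}\label{eq:count}
\kappa_i(n_i-1)\le\ell\,\mathbf 1\{i=h^*\}+b\log T+3R_T .
\end{equation}
Dividing by $\kappa_i$ and summing over $i$ then proves the proposition,
since $\sum_in_i=T$ and $\kappa_{h^*}=D_0$.

We may assume $n_i\ge1$. Let $\rho$ be the last of these $n_i$ rounds.
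Since $\rho<\tau$, we can choose $g\in G_\rho(i)$, and we take $g=h^*$ if
possible. Active sets only shrink, so $g\in G_s(i)$ for all $s\le\rho$.
Each of the $n_i-1$ earlier rounds with champion $i$ therefore adds at
least $\kappa_i$ to $I_\rho(i)+I_\rho(g)$, and the other rounds add
nonnegative amounts. As $i$ is champion in round $\rho$, we have
$Z_\rho(h^*,i)\le0$. Hence
\begin{equation}\label{eq:one}
\kappa_i(n_i-1)\le I_\rho(i)+I_\rho(g)\le Z_\rho(h^*,g)+2R_T .
\end{equation}
Since $i$ is champion and $g$ survives round $\rho$,
\begin{equation}\label{eq:two}
Z_\rho(h^*,g)\le Z_\rho(i,g)\le\ell+b\log T .
\end{equation}
This also holds for $\rho=0$, when both ratios vanish.

If $i=h^*$, then \eqref{eq:one} and~\eqref{eq:two} give~\eqref{eq:count}.
If $g=h^*$, then $Z_\rho(h^*,g)=0$ and \eqref{eq:one} alone gives it.
Otherwise $i$ eliminated $h^*$ in some round $s\le\rho$, so
\[
\ell\le Z_s(i,h^*)\le I_s(i)-Z_s(h^*,i)\le R_T ,
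\]
and again \eqref{eq:one} and~\eqref{eq:two} give~\eqref{eq:count}.
\end{proof}

\subsection{The expectation bound}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
Write $Z_t(h^*,g)=\sum_aN_a(t)d_a(h^*,g)+M_t(g)$, where
$M_t(g):=\sum_{s=1}^t\xi_s(g)$. By~\eqref{eq:track},
\[
R_T\le2m\bar d\sqrt T
+\Bigl(\sum_{g}\max_{t\le T}M_t(g)^2\Bigr)^{1/2}.
\]
Since $\{s\le T\}\in\mathcal F_{s-1}$, the process $M_{\min(t,T)}(g)$ is
a square-integrable martingale. Doob's inequality and the orthogonality
of its increments give
\[
\E\Bigl[\max_{t\le T}M_t(g)^2\Bigr]
\le4\,\E\Bigl[\sum_{s=1}^T\xi_s(g)^2\Bigr]\le4v\,\E[T].
\]
Take expectations in the first display and apply Jensen's inequality to
both square roots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T=\min(\tau,n)$ and $x=\E[T]\le n$. Take expectations in
Proposition~\ref{prop:path}, using Proposition~\ref{prop:short} and
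$\E[\log T]\le\E[\sqrt T]\le\sqrt x$. This gives $x\le B+C\sqrt x$. Hence
\[
\sqrt x\le\tfrac12\bigl(C+\sqrt{C^2+4B}\bigr)\le C+\sqrt B,
\]
and substituting back yields $x\le B+C\sqrt B+C^2$. Monotone convergence
as $n\to\infty$ proves the theorem. In particular, $\tau<\infty$ almost
surely.
\end{proof}

\subsection{Error probability and the chain form}

\begin{proof}[Proof of Corollary~\ref{cor:lin}]
Fix $i\ne h^*$. Each factor
$p_{A_t}(O_t\mid i)/p_{A_t}(O_t\mid h^*)$ has conditional mean at
most~$1$, so $\exp Z_{\min(t,\tau)}(i,h^*)$ is a nonnegative
supermartingale starting at~$1$. The output can be $i$ only if $i$
eliminates $h^*$, which requires this process to reach $e^\ell$. Put
$p:=\sum_\sigma\Pr(\mathcal E_\sigma)=\Pr(\hat h(\tau)=h^*)$. Ville's
inequality and a union bound give
\[
1-p\le(K-1)e^{-\ell}=(K-1)e^{-c}\delta^\alpha .
\]

By Theorem~\ref{thm:main} and subadditivity of the square root,
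\[
\E[\tau]\le\alpha L/D_0+C'\sqrt{\alpha L}+C'',
\]
with $C':=C/\sqrt{D_0}$ and $C''$ independent of $\delta$ and $\alpha$.
Let $\eta:=\min_\sigma C_{1,\sigma}>0$ and $L_0:=\exp((C'/\eta)^2)$.
Considering $L\ge L_0$ and $L<L_0$ separately gives
\[
p\,C'\sqrt{\alpha L}\le p\,\eta\sqrt{L\log(1+L)}+C'\sqrt{L_0},
\]
while the error bound gives
\[
(1-p)\,C'\sqrt{\alpha L}\le C'Ke^{-\alpha L}\sqrt{\alpha L}\le C'K.
\]
Add these two inequalities and use
$p\eta\le\sum_\sigma\Pr(\mathcal E_\sigma)C_{1,\sigma}$. The other terms
in the statement are nonnegative, so it holds with
$C_3:=C''+C'(K+\sqrt{L_0})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{chernoff} H.~Chernoff, ``Sequential design of experiments,''
\emph{Ann. Math. Statist.}, vol.~30, no.~3, pp.~755--770, 1959.

\bibitem{nj} M.~Naghshvar and T.~Javidi, ``Active sequential hypothesis
testing,'' \emph{Ann. Statist.}, vol.~41, no.~6, pp.~2703--2738, 2013.

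\bibitem{nav} S.~Nitinawarat, G.~Atia, and V.~V. Veeravalli, ``Controlled
sensing for multihypothesis testing,'' \emph{IEEE Trans. Autom. Control},
vol.~58, no.~10, pp.~2451--2464, 2013.

\bibitem{mtn} S.~Mukherjee, A.~Tripathy, and R.~Nowak, ``Chernoff
sampling for active testing and extension to active regression,'' in
\emph{Proc. AISTATS}, 2022. arXiv:2012.08073.

\bibitem{gk} A.~Garivier and E.~Kaufmann, ``Optimal best arm
identification with fixed confidence,'' in \emph{Proc. COLT}, 2016.

\bibitem{dkm} R.~Degenne, W.~M. Koolen, and P.~M\'enard, ``Non-asymptotic
pure exploration by solving games,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{pbc} R.~Poiani, M.~Bernasconi, and A.~Celli, ``Non-asymptotic
analysis of (Sticky) Track-and-Stop,'' arXiv:2505.22475, 2025.

\bibitem{td} A.~Tirinzoni and R.~Degenne, ``On elimination strategies for
bandit fixed-confidence identification,'' in \emph{Proc. NeurIPS}, 2022.
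arXiv:2205.10936.

\bibitem{vcg} G.~Vershinin, A.~Cohen, and O.~Gurewitz, ``Iterative
hypothesis pruning and distribution-based early labeling for sequential
hypothesis testing,'' arXiv:2509.25908, 2025.

\bibitem{lin} Z.~Lin, H.~N. Nguyen, J.~Xu, and I.~Ruchkin,
``Finite-sample analysis of elimination in active hypothesis testing,''
arXiv:2605.01039, 2026.

\bibitem{dsk} R.~Degenne, H.~Shao, and W.~M. Koolen, ``Structure adaptive
algorithms for stochastic bandits,'' in \emph{Proc. ICML}, 2020.
arXiv:2007.00969.

\bibitem{wald} A.~Wald, ``Sequential tests of statistical hypotheses,''
\emph{Ann. Math. Statist.}, vol.~16, no.~2, pp.~117--186, 1945.

\bibitem{dtv} V.~P. Dragalin, A.~G. Tartakovsky, and V.~V. Veeravalli,
``Multihypothesis sequential probability ratio tests, Part II: Accurate
asymptotic expansions for the expected sample size,'' \emph{IEEE Trans.
Inf. Theory}, vol.~46, no.~4, pp.~1366--1383, 2000.

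\bibitem{durrett} R.~Durrett, \emph{Probability: Theory and Examples},
5th~ed. Cambridge University Press, 2019.

\end{thebibliography}
\end{document}
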